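# Efficient Inference under Label Shift without an Efficient Influence Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under label shift with a continuous outcome, existing efficiency theory for a target mean assumes that a Fredholm equation of the first kind has a solution. We determine what happens without this assumption, for almost every analytic conditional law of the $D$ features given the outcome. The equation has no solution, so there is no efficient influence function and the minimax rate is slower than root-$N$. How much slower depends sharply on $D$. For an unstructured conditional density, the rate is $N^{-1/4+o(1)}$ with one feature and $N^{-1/2+o(1)}$ with two or more. For a regression curve observed in Gaussian noise, one feature gives no polynomial rate, two give an exponent determined by a complex self-intersection of the curve, and three give $N^{-1/2+o(1)}$. With enough features, a three-stage estimator yields valid Wald intervals. Along a set of sample sizes of logarithmic density one, it is asymptotically normal and attains the exact local minimax constant. The density ratio meanwhile remains estimable only at logarithmic rates.

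**Keywords:** distribution shift, efficient estimation, ill-posed inverse problem, label shift, prevalence.

## 1. Introduction

In many applications, an outcome is measured in one population and its mean is wanted in another. Visceral fat may be imaged in one cohort, while a second cohort records only waist circumference and body mass. Temperature may be recorded in one season and inferred from humidity in the next. The analyst has labeled data
$$(Y_i,X_i),\quad i=1,\dots,n,\quad\text{from a source population }\mathcal P,$$
and independent unlabeled data
$$X_i,\quad i=n+1,\dots,N,\quad\text{from a target population }\mathcal Q,$$
with $X_i\in\mathbb R^D$. Under *label shift*, the law of $Y$ changes between the populations, but the conditional density $f(x\mid y)$ does not. We call $f$ the *channel*.

Prediction-powered inference (Angelopoulos et al., 2023) handles label shift for discrete $Y$. For continuous $Y$, Lee, Ma and Zhao (2025a) derived the efficient influence function (EIF). Lee, Ma and Zhao (2025b) then proposed to reach efficiency by repeating one algorithm, starting from a guess of the density ratio. For $\theta=\mathrm E_q\{s(Y)\}$, both papers require a function $b$ with
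$$\mathrm E\{b(X)\mid Y=y\}=s(y).\tag{1}$$
The sieve method of Liu, Wang and Han (2026) also requires it. Such range conditions are necessary for regular root-$N$ estimation (van der Vaart, 1991; Severini and Tripathi, 2012).

The wider literature takes the difficulty of the inverse problem as an input, through source conditions, link conditions or sieve measures of ill-posedness (Chen and Pouzo, 2015; Breunig and Johannes, 2016; Bennett et al., 2023; Liu and Guo, 2026). Graham and Rotnitzky (2026) show that inference can be unstable even when solutions exist. Completeness is known to be generic (Chen et al., 2014; Andrews, 2017), but it gives identification without a rate. These results leave open whether (1) is typically solvable, and how well $\theta$ can be estimated when it is not.

This paper answers both questions for analytic channels, the standard severely ill-posed case. For the target mean, (1) is almost never solvable. For almost every channel, the minimax rate is as follows.

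| Channel | $D=1$ | $D=2$ | $D\ge3$ |
|---|---|---|---|
| Unstructured density | $N^{-1/4+o(1)}$ | $N^{-1/2+o(1)}$ | $N^{-1/2+o(1)}$ |
| $X=g(Y)+$ Gaussian noise | $N^{-o(1)}$ | $N^{-a(g)/2+o(1)}$ | $N^{-1/2+o(1)}$ |

Here $a(g)\in[0,1]$ measures how far into the complex plane $g$ remains injective. Thus three Gaussian features, none of which supports any polynomial rate alone, together support a nearly parametric rate. In the nearly parametric cases we also develop an efficiency theory that needs no EIF.

Section 2 reviews the EIF and its limitation. Sections 3 and 4 present the methodology and the theory. Section 5 discusses the case of two features, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2. Review: Label Shift and the Integral Equation

Let $\rho=q_Y/p_Y$ be the ratio of the outcome densities, and let $m=N-n$. Write $Pu$ and $Qu$ for expectations in the two populations, and $P_nu$ and $Q_mu$ for the sample averages. The $L^2(P)$ norm is $\|\cdot\|$. Define $Tb(y)=\mathrm E\{b(X)\mid Y=y\}$, so that (1) reads $Tb=s$. Throughout, $n=\lceil\pi N\rceil$ for a fixed $\pi\in(0,1)$, and $\ell=\log N$.

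### 2.1. Estimation Based on the EIF

Every square integrable $b$ satisfies $\theta=Qb+P\{\rho(s-b)\}$. With a working ratio $\rho^*$, this suggests the estimator
$$\underbrace{Q_mb}_{\text{predictions on unlabeled data}}+\underbrace{P_n\{\rho^*(s-b)\}}_{\text{rectifier}}.\tag{2}$$
Its bias is $P\{(\rho^*-\rho)(s-Tb)\}$, which vanishes if $Tb=s$. If also $\rho^*=\rho$, its variance is asymptotic to $V(b)/N$, where
$$V(b)=\pi^{-1}P\{\rho^2(s-b)^2\}+(1-\pi)^{-1}\mathrm{var}_q(b).$$
The EIF corresponds to the solution of (1) that minimizes $V$.

### 2.2. The Limitation and the Present Contributions

Lemma 1 of Lee, Ma and Zhao (2025b) asserts a bounded inverse for an integral operator with a square integrable kernel. Such an operator is compact, so the assertion cannot hold when $Y$ is continuous. Solvability of (1) is therefore a substantive assumption.

We show that, with enough features, *approximate* solutions are inexpensive even though exact solutions do not exist. Accuracy $\epsilon$ costs a variance of only $\epsilon^{-o(1)}$. This suffices to carry out their progressive strategy, with the efficiency bound replaced by $W(N)$, where
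$$W(t)=\inf_{b}\{V(b)+t\|s-Tb\|^2\}.\tag{3}$$
When (1) is solvable, $W(t)$ increases to the classical bound as $t\to\infty$. Otherwise it diverges.

Several ingredients have precedents. The reduction of minimax risk to a bias–variance problem follows Donoho and Liu (1991). Sharp efficiency with a slowly diverging variance appears in Golubev and Levit (1996). Complex analysis was applied to unbiased estimation by Linnik (1968) and Stefanski (1989). Our random matrix step is a smoothed analysis in the sense of Sankar, Spielman and Teng (2006). The number three comes from Whitney's embedding count, as in Sauer, Yorke and Casdagli (1991).

The main new tool is Proposition S.1, a quantitative form of Wermer's (1958) approximation by polynomials in given analytic functions. Its proof uses the auxiliary polynomials of transcendence theory; see Coman and Poletsky (2007) for related estimates.

## 3. Proposed Methodology

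Rescale $Y$ to $I=[-1,1]$. Let $\mathcal S$ be the polynomials in $y$ of degree at most $\ell^2$. Let $\mathcal C=I^D$ if the features are supported on that cube. For Gaussian features, let $\mathcal C=[-B,B]^D$ with $B=\sqrt\ell/\log\ell$. Let $\mathcal B$ be spanned by the constant function and the functions $1_{\mathcal C}(x)x^\alpha$ with $\max_l\alpha_l\le\ell^2$. Finally, set
$$t_N=N\ell^{-6D-20}.$$
An analytic $s\notin\mathcal S$ is replaced by its Chebyshev truncation in $\mathcal S$. The error is smaller than every power of $1/N$, and we suppress it.

### 3.1. An Initial Estimator of $\theta$

Let $\widehat\Pi$ denote least squares regression on $\mathcal S$ in the labeled sample. The following is a penalized sieve minimum distance procedure, in the style of Ai and Chen (2003).

> **Algorithm $[s,\rho^*]$.**
>
> (a) Find $\widehat b\in\mathcal B$ minimizing
> $$\widehat{\mathcal L}(b)=\frac{P_n\{\rho^{*2}(s-b)^2\}}{\pi}+\frac{Q_m(b-Q_mb)^2}{1-\pi}+t_NP_n\{\widehat\Pi(s-b)\}^2 .$$
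> (b) Return the estimate (2) with $b=\widehat b$, and the value $\widehat{\mathcal L}(\widehat b)$.

Step (a) is a linear system of polylogarithmic size. The first stage runs Algorithm $[s,1]$. Call its outputs $\widetilde\theta(s)$ and $\widetilde W(s)$.

### 3.2. Consistently Estimating $\rho(y)$

Following Lee, Ma and Zhao (2025b), we recover $\rho$ from global features of $\mathcal Q$. Let $\mathcal S_1$ be the polynomials of degree at most $\sqrt\ell$. The map $s\mapsto\widetilde\theta(s)$ is linear, so we can define $\widetilde\rho\in\mathcal S_1$ by
$$P_n(\widetilde\rho\,u)=\widetilde\theta(u)\qquad\text{for all }u\in\mathcal S_1 .$$

### 3.3. Efficiently Estimating $\theta$

The last stage runs Algorithm $[s,\widetilde\rho]$. Call its outputs $\widehat\theta$ and $\widehat W$. The Wald interval is
$$\widehat\theta\pm z_{1-\alpha/2}(\widehat W/N)^{1/2}.\tag{4}$$

## 4. Asymptotic Theory

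### 4.1. Properties of the Integral Equation

Write $z\in\mathbb C$ as $(\upsilon+\upsilon^{-1})/2$ with $|\upsilon|\ge1$, and put $|z|_*=|\upsilon|$. The set $\Omega_r=\{z:|z|_*<r\}$ is the Bernstein ellipse around $I$. Fix any $R>1$, which the estimators need not know, and let $\Omega=\Omega_R$. Let $\mathcal H$ be the bounded holomorphic functions on $\Omega$ that are real on $I$. Supremum norms are written $\|\cdot\|_I$ and $\|\cdot\|_\Omega$. Let $\tau_j$ be the Chebyshev polynomials, and $e_\alpha$ the orthonormal Legendre polynomials on $I^D$.

We use the following conditions.

**(A1)** The density $p_Y$ is supported on $I$, where it is bounded above and away from zero.

**(A2)** The channel belongs to one of two models.

- **(U)** The features lie in $I^D$, and $f$ is strictly positive with
$$f(x\mid y)=2^{-D}+\sum_{\alpha\ne0}\sum_{j\ge0}f_{\alpha j}R^{-|\alpha|-j}e_\alpha(x)\tau_j(y),\qquad\sum_{\alpha,j}|f_{\alpha j}|<\infty .$$
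- **(G)** $X=g(Y)+\varepsilon$, where $\varepsilon$ is standard normal and independent of $Y$, and
$$g=\sum_{j\ge0}g_jR^{-j}\tau_j,\qquad g_j\in\mathbb R^D,\qquad\sum_j(1+j)^2|g_j|<\infty .$$

**(A3)** $D\ge2$ in model (U), or $D\ge3$ in model (G).

Every positive real-analytic conditional density on $I^{D+1}$, and every real-analytic curve on $I$, has the stated form for some $R>1$.

We use "almost every" in the sense of prevalence (Hunt, Sauer and Yorke, 1992). Start from *any* channel in the model and any $\sigma>0$. Add independent centered normal variables to its coefficients, with standard deviation $\sigma(1+|\alpha|+j)^{-D-2}$ for $f_{\alpha j}$, or $\sigma(1+j)^{-4}$ for each coordinate of $g_j$. A property holds for *almost every channel* if it then holds with probability one, disregarding outcomes in which $f$ is not positive. This randomization only defines the exceptional set. All statistical statements concern a fixed channel.

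The trade-off between bias and standard error is measured by
$$\omega_N(s)=\inf_b\{\|s-Tb\|_I+N^{-1/2}\|b\|\}.$$
In model (G), let $a(g)$ be the supremum of those $a\in(0,1]$ for which $g$ is injective on $\Omega_{R^a}$. Set $a(g)=0$ if there is no such $a$.

**Theorem 1.** *Assume (A1) and (A2). The following hold for almost every channel.*

*(i) For every $D$, the equation $Tb(y)=y$ has no square integrable solution.*

*(ii) Under (A3), for all small $\epsilon>0$ and all $s\in\mathcal H$, there is a polynomial $b$ with*
$$\|s-Tb\|_I\le\epsilon\|s\|_\Omega,\qquad\|b\|\le\exp\{(\log\epsilon^{-1})^{0.96}\}\,\|s\|_\Omega .$$

*(iii) For $s(y)=y$, with $c_D=(D!/2)^{1/D}(\log R)^{1-1/D}$,*
$$\omega_N(s)=\begin{cases}
N^{-1/4}\,\ell^{O(1)}&\text{in (U), }D=1,\\
N^{-1/2}\exp(c_D\ell^{1/D})\,\ell^{O(1)}&\text{in (U), }D\ge2,\\
N^{-o(1)}&\text{in (G), }D=1,\\
N^{-a(g)/2+o(1)}&\text{in (G), }D=2,\\
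N^{-1/2+o(1)}&\text{in (G), }D\ge3 .
\end{cases}$$

Part (ii) covers all moments, the moment generating function and Gaussian-kernel smoothings of $q_Y$. The intuition is a count of dimensions. Accuracy $\epsilon$ requires matching about $\log\epsilon^{-1}$ coefficients in $y$, while polynomials of degree $k$ in $x$ supply about $k^D$ free parameters. For $D\ge2$, a degree much smaller than $\log\epsilon^{-1}$ should therefore suffice. The difficulty is to control the size of the solution. This is hardest in model (G), where $T$ depends nonlinearly on $g$.

**Remark 1.** In model (G), part (ii) holds for any noise with an exponential moment; see Section S.5.

### 4.2. Asymptotic Properties of the Estimator in Section 3.1

Fix an integer $\beta\ge0$. Define the minimax radius $\mathcal R_N$ as the infimum of those $r$ for which some estimator $\check\theta$ satisfies
$$\Pr(|\check\theta-\theta|>r)\le0.05\qquad\text{whenever }\|\rho-1\|_{C^\beta}\le1/2 .$$
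In this definition the estimator may know $f$ and $p_Y$.

**Theorem 2.** *Assume (A1) and (A2), and let $s\in\mathcal H$ be nonconstant. Statements (i) and (ii) hold uniformly over ratios $\rho$ below any fixed bound.*

*(i) For every channel, the interval $\widetilde\theta(s)\pm\ell\{(1+\widetilde W(s))/t_N\}^{1/2}$ covers $\theta$ with probability tending to one.*

*(ii) For almost every channel, excluding model (G) with $D=1$, with probability tending to one,*
$$|\widetilde\theta(s)-\theta|+\{(1+\widetilde W(s))/t_N\}^{1/2}\le C\ell^{3D+10}\omega_N(s).$$

*(iii) For every channel, $\mathcal R_N\ge c\,\ell^{-2\beta-2}\omega_N(s)$ for large $N$. If (1) has no solution, then also $\sqrt N\,\mathcal R_N\to\infty$.*

**Corollary 1.** *For the target mean and almost every channel, $\sqrt N\,\mathcal R_N\to\infty$, and $\mathcal R_N$ has the orders listed in Theorem 1(iii).*

The case excluded from Theorem 2(ii) needs only the bound $\mathcal R_N\le1$. In the other cases, $\widetilde\theta$ adapts to the unknown channel and needs no smoothness of $\rho$.

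### 4.3. Asymptotic Properties of the Estimators in Sections 3.2 and 3.3

For efficiency we add one condition.

**(A4)** The ratio $\rho$ is bounded away from zero and lies in $C^\beta(I)$ with $\beta\ge6D+22$.

Let $\mathcal M_N(A)$ consist of the label shift pairs $(P',Q')$ that have the same $p_Y$ and satisfy
$$\|\rho'-\rho\|_{C^\beta}\le1,\qquad\chi^2(P',P)+\chi^2(Q'_X,Q_X)\le A/N .$$
Their channels need not be analytic or Gaussian. Write $\theta'=Q's$. A set $\mathbb N_*$ of integers has *logarithmic density one* if $\sum_{N\in\mathbb N_*,N\le x}N^{-1}\sim\log x$.

**Theorem 3.** *Assume (A1)–(A4), and let $s\in\mathcal H$ be nonconstant. The following hold for almost every channel.*

*(i) $\|\widetilde\rho-\rho\|_I=O_p(\ell^{(1-\beta)/2})$. The interval (4) has length $N^{-1/2+o_p(1)}$. Its asymptotic coverage is at least $1-\alpha$, uniformly over $\mathcal M_N(A)$ for each $A$.*

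*(ii) Along a set $\mathbb N_*$ of logarithmic density one, $\widehat W/W(N)\to1$ in probability, and*
$$\{N/W(N)\}^{1/2}(\widehat\theta-\theta')\to\mathcal N(0,1)$$
*in distribution, uniformly over $\mathcal M_N(A)$ for each $A$.*

*(iii) For every estimator sequence $\check\theta$ and every $x>0$,*
$$\lim_{A\to\infty}\ \liminf_{N\in\mathbb N_*}\ \sup_{\mathcal M_N(A)}\Pr\Big[|\check\theta-\theta'|>x\{W(N)/N\}^{1/2}\Big]\ge\Pr\{|\mathcal N(0,1)|>x\}.$$

By (ii), $\widehat\theta$ attains the bound in (iii). It is therefore efficient with the exact constant along $\mathbb N_*$, even though $W(N)\to\infty$ for the target mean.

**Remark 2.** A logarithmic rate for $\rho$ cannot be avoided. Let $u_J$ be the orthonormal polynomial of degree $J$ in $L^2(P_Y)$. By (S.2) below, $\|\mathrm E_p(u_J\mid X)\|\le CR^{-J}$. For $J$ a large multiple of $\ell$, the ratios $1$ and $1+cJ^{-2\beta-1}u_J$ lie in a fixed $C^\beta$ ball and are asymptotically indistinguishable. Additional features thus repair inference for analytic functionals, but not for $\rho$ itself.

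## 5. Discussion on Two Features

In model (G), $Tb=F\circ g$ for an entire function $F$. If $g(z)=g(z')$ at two distinct complex points, then $Tb$ cannot be close to the identity at both. Analytic continuation carries this obstruction back to the real interval.

For example, let $g(y)=(y^2,\ y^3+\gamma^2y)$, where $\gamma>0$ and $\gamma+\sqrt{1+\gamma^2}<R$. The second coordinate is strictly increasing, so the real curve never meets itself. However, $g(\mathrm i\gamma)=g(-\mathrm i\gamma)$. This is the only self-intersection, and it is transversal, so it persists under small perturbations. Nearby curves have $a(g)$ close to
$$\frac{\log(\gamma+\sqrt{1+\gamma^2})}{\log R}.$$
Hence minimax exponents near any value in $(0,1/2)$ occur for almost every channel in an open set. A typical third feature separates the two points and raises the exponent to $1/2$.

## 6. Conclusion

For a typical analytic channel, the target mean has no EIF, but enough features still permit nearly parametric and efficient inference. The simulation of Lee, Ma and Zhao (2025b) uses a linear curve, an exceptional case in which (1) is exactly solvable. Their temperature analysis uses one feature, the least favorable case here.

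The results are asymptotic, and the tuning constants were chosen for the proofs. The exponent $0.96$ and the smoothness order in (A4) are not optimized. We have not proved the exact efficiency constant for every sample size. Vector outcomes, finitely smooth channels and estimands that also involve $X$ are not treated.

---

# Supplementary Material

## S.1. Preliminaries

The positive constants $c,C$ may change from line to line. They may depend on the channel and on the fixed quantities in the conditions. For a polynomial $F$, let $|F|_1$ be the sum of the moduli of its coefficients.

We use the following classical facts.

- If $u$ is bounded and holomorphic on $\Omega$, its $j$th Chebyshev coefficient is at most $2R^{-j}\|u\|_\Omega$ in modulus.
- For such $u$, the three circles theorem gives $|u(z)|\le\|u\|_I^{1-a}\|u\|_\Omega^a$ whenever $|z|_*\le R^a$.
- A polynomial $u$ of degree at most $k$, $k\ge1$, satisfies $\|u\|_I\le Ck\|u\|$, $\|u'\|_I\le k^2\|u\|_I$ and $\|u\|_\Omega\le R^k\|u\|_I$.

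Truncating the Chebyshev series at degree $C\log x$ therefore gives
$$\|u\|_{C^\beta}\le C(\log x)^{2\beta+1}(\|u\|+x^{-2}\|u\|_\Omega),\qquad x\ge2.\tag{S.1}$$

In model (G), let $\varphi$ be the standard normal density and put $F_b(w)=\int b(x)\varphi(x-w)\,dx$ for $w\in\mathbb C^D$. Then $Tb=F_b\circ g$. Since $p_X(x)\ge c\varphi(x)e^{-C|x|}$, the Cauchy–Schwarz inequality shows that $F_b$ is entire, and
$$|F_b(w)|\le C\|b\|e^{C|w|^2},\qquad\|Tb\|_\Omega\le C\|b\|.\tag{S.2}$$
The second bound also holds in model (U), directly from the series for $f$.

**Lemma S.1.** *Let $u$ be holomorphic on $|z-z_0|<4\delta$, with $u(z_0)\ne0$ and $|u|\le e^A|u(z_0)|$, where $A\ge1$. Then $u$ has at most $2A$ zeros in $|z-z_0|\le2\delta$. If $|z-z_0|\le\delta$ and $z$ is at distance at least $\eta\delta$ from these zeros, with $\eta\le1/2$, then $|u(z)|\ge\eta^{CA}|u(z_0)|$.*

*Proof.* The count is Jensen's formula. Divide $u$ by the Blaschke product of its zeros in the disc of radius $2\delta$. The quotient has no zeros there, is bounded by $e^A|u(z_0)|$, and has modulus at least $|u(z_0)|$ at the center. By Harnack's inequality, its modulus at $z$ is at least $e^{-2A}|u(z_0)|$. Each Blaschke factor has modulus at least $\eta/3$ at $z$. ∎

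## S.2. Proof of Theorem 1 in Model (U)

Write $b=\sum_\alpha b_\alpha e_\alpha$ and $u_\alpha=R^{-|\alpha|}b_\alpha$. Then $\|b\|^2\asymp\sum b_\alpha^2$. For $j\ge1$, the $j$th Chebyshev coefficient of $Tb$ is
$$R^{-j}\sum_{\alpha\ne0}f_{\alpha j}u_\alpha.\tag{S.3}$$
The constant coefficient can be set freely through $b_0$.

Let $p=p(k)=\binom{k+D}{D}-1$. Form two $p\times p$ matrices from $(f_{\alpha j})$, both with columns $1\le|\alpha|\le k$. The matrix $A_k$ has rows $1\le j\le p$, and $A_k'$ has rows $2\le j\le p+1$.

Given all rows but one, the component of the remaining row along a unit normal to their span is Gaussian, with standard deviation at least $k^{-C}$. The least singular value is at least $p^{-1/2}$ times the least distance from a row to the span of the others. A union bound and the Borel–Cantelli lemma now show that, almost surely, both matrices have inverses of norm at most $k^C$ for all large $k$.

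*Upper bound.* Use $A_k$ to match the Chebyshev coefficients of $s\in\mathcal H$ up to order $p$. The solution satisfies $|u|\le k^C\|s\|_\Omega$. By (S.3),
$$\|b\|\le k^CR^k\|s\|_\Omega,\qquad\|s-Tb\|_I\le k^CR^{-p(k)}\|s\|_\Omega .$$
Since $p(k)\ge k^2/2$ for $D\ge2$, this proves (ii).

*Lower bound.* Let $s(y)=y$. Suppose that $\|b\|\le k^{-C'}R^k$ and $\|s-Tb\|_I\le k^{-C'}R^{-p(k)}$, where $C'$ is large. The terms with $|\alpha|>k$ contribute $O(k^{-C'})$ to each sum in (S.3). For $2\le j\le p+1$, the full sum is also $O(k^{-C'})$. Inverting $A_k'$ gives $\max_{\alpha\ne0}|u_\alpha|=o(1)$. But the sum for $j=1$ must equal $R+o(1)$. This is impossible for large $k$.

Let $k$ be the least integer with $R^{-p(k)-k}\le N^{-1/2}$. The upper bound at $k$ and the lower bound at $k-1$ give
$$\omega_N(s)=N^{-1/2}R^kk^{O(1)}.$$
For $D=1$, we have $R^k\asymp N^{1/4}$. For $D\ge2$, we have $k=\{D!\,\ell/(2\log R)\}^{1/D}+O(1)$. This proves (iii). An exact solution would give $\omega_N(s)=O(N^{-1/2})$, so (i) follows. ∎

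## S.3. The Geometry of Almost Every Curve

In model (G), $g$ is twice continuously differentiable on the convex set $\overline\Omega$. Call two distinct points $z,z'\in\overline\Omega$ a *double pair* if $g(z)=g(z')$.

**Lemma S.2.** *Let $D\ge2$. For almost every $g$, the derivative $g'$ has no zero on $\overline\Omega$. If $D\ge3$, there are no double pairs. If $D=2$, there are finitely many, they are disjoint and lie in $\Omega$, and $g'(z),g'(z')$ are linearly independent at each.*

*Proof.* Consider a locally Lipschitz Gaussian field with $p$ real parameters, $q>p$ real components and a continuous nonsingular covariance. It almost surely has no zero. Indeed, cover a compact parameter set by $O(\delta^{-p})$ cubes of side $\delta$. On the event that the Lipschitz constant is below a fixed bound, each cube contains a zero with probability $O(\delta^q)$.

Real polynomials interpolate arbitrary conjugate-symmetric values and derivatives at finitely many points. Hence the fields below have nonsingular covariance, and it suffices to count parameters and equations.

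A real zero of $g'$ has one parameter and $D$ equations. For a nonreal zero, both counts double. So $g'$ has no zero.

A fiber of $g$ over a real value is invariant under conjugation. An invariant set of $p$ points has $p$ real parameters, and equality of the values of $g$ on it imposes $D(p-1)$ equations. A fiber over a nonreal value contains no real point and no conjugate pair, so both counts double. Thus fibers with $p\ge2$ points are excluded unless $D=p=2$.

In that case, placing a point on $\partial\Omega$ removes a parameter. Dependence of the two tangents adds one parameter and two equations over a real value, and twice as many of each over a nonreal value. Both events are therefore excluded.

Finally, double pairs are the zeros of $\{g(z)-g(z')\}/(z-z')$. This function is continuous on $\overline\Omega^2$ and nonzero on the diagonal. Its zeros are isolated by transversality, so there are finitely many. ∎

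Let $Z$ be the set of points that belong to double pairs. Transversality and compactness give
$$|g(z)-g(z')|\ge c|z-z'|\min\{1,\operatorname{dist}(z,Z)\},\qquad z,z'\in\overline\Omega.\tag{S.4}$$
Let $\mathcal H_g$ be the bounded holomorphic functions on $\Omega$ that take equal values on each double pair.

**Lemma S.3.** *Let $g$ be as in Lemma S.2, and let $u\in\mathcal H_g$ with $\|u\|_\Omega\le1$. Let $z^{(1)},\dots,z^{(p)}\in\Omega$, possibly repeated, be at distance at least $\delta\in(0,1)$ from $\partial\Omega$. There is a polynomial $F_1$ of degree at most $Dp$, with $|F_1|_1\le(Cp/\delta)^{Dp}$, such that $u-F_1\circ g$ is divisible by $\prod_i(z-z^{(i)})$.*

*Proof.* Let $z_0$ be one of the points. We first construct a holomorphic $S$ on the ball of radius $c\delta$ about $g(z_0)$, with $|S|\le3$, such that $S(g(z))=u(z)$ whenever $g(z)$ is in that ball.

For a double pair $z_*,z_*'$, the map
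$$(\zeta_1,\zeta_2)\mapsto g(z_*+\zeta_1)+g(z_*'+\zeta_2)-g(z_*)$$
is a chart on a fixed ball about $g(z_*)$. If this ball is small, it meets the curve only along the two axes. If $g(z_0)$ lies in the concentric ball of half the radius, take $S=u(z_*+\zeta_1)+u(z_*'+\zeta_2)-u(z_*)$.

If $g(z_0)$ lies in no such half ball, (S.4) gives $|g(z)-g(z_0)|\ge c|z-z_0|$ on $\overline\Omega$. Choose a linear form $\phi$ of bounded norm with $\phi(g'(z_0))=1$. Since $g''$ is bounded, $\phi\circ g$ has a local inverse on a disc of radius $c\delta$. Take $S=u\circ(\phi\circ g)^{-1}\circ\phi$.

Now let $w^{(i)}=g(z^{(i)})$ and $\eta=c'\delta/p$. Let $U_l$ be the union of the discs of radius $\eta$ about the $l$th coordinates $w_l^{(1)},\dots,w_l^{(p)}$. For small $c'$, every component of $U_1\times\dots\times U_D$ has diameter less than $c\delta$. On each component containing some $w^{(i)}$, define $S$ by one of the local constructions above. Put $S=0$ on the other components.

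Interpolate $S$ in each variable in turn, at the zeros of $\Lambda_l(x)=\prod_i(x-w_l^{(i)})$. Call the resulting polynomial $F_1$. Use Hermite's contour formula on the boundary of the union of the discs of radius $\eta/2$, where $|\Lambda_l|\ge(\eta/2)^p$. This gives $|F_1|_1\le(C/\eta)^{Dp}$.

Also, $S-F_1=\sum_l\Lambda_l(w_l)S_l(w)$ with holomorphic $S_l$. After substituting $w=g(z)$, each $\Lambda_l(w_l)$ is divisible by $\prod_i(z-z^{(i)})$. ∎

## S.4. Polynomial Approximation along the Curve

**Proposition S.1.** *Let $D\ge2$. For almost every $g$, all large $d$, and every $u\in\mathcal H_g$ with $\|u\|_\Omega\le1$, there is a polynomial $F$ on $\mathbb C^D$ with*
$$\deg F\le2d^{23},\qquad|F|_1\le\exp(2d^{23}\log^3d),\qquad\|u-F\circ g\|_I\le\exp(-cd^{24}).$$

*Proof.* We construct a polynomial in $g$ that is far smaller on $I$ than on a surrounding contour. We then expand $u$ in its powers.

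*Step 1: a polynomial that is small on $I$.* Let $K=\lfloor d^2/2\rfloor$ and $g^{K}=\sum_{j<K}g_jR^{-j}\tau_j$. Polynomials of degree at most $d$ in $D\ge2$ variables form a space of dimension greater than $K$. So there is a real polynomial $F_0$ in this space, with $|F_0|_1=1$, such that the first $K$ Chebyshev coefficients of $F_0\circ g^K$ vanish. Choose it as a measurable function of $g_0,\dots,g_{K-1}$.

Put $h=F_0\circ g$. We have $\|F_0\circ g^K\|_\Omega\le C^d$ and $\|g-g^K\|_I\le CR^{-K}$. Therefore
$$\|h\|_I\le C^dR^{-K}\le e^{-cd^2},\qquad\|h\|_\Omega+\|h'\|_\Omega\le C^d.\tag{S.5}$$

*Step 2: a contour on which $h$ is not too small.* Fix $z$ with $|z|_*=R(1-1/K)$. Let $\xi$ be the standard normal vector that perturbs $g_K$, and condition on all the other perturbations. Then $F_0$ is fixed, and $g(z)=w+\sigma_z\xi$ with $cK^{-4}\le|\sigma_z|\le1$. Almost surely, $|w|$ is bounded uniformly in $d$ and $z$.

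Undoing the affine substitution shows that the polynomial $\xi\mapsto F_0(w+\sigma_z\xi)$ has coefficient norm at least $\{|\sigma_z|/(1+|w|)\}^d$. Its real or imaginary part, say $\Phi$, has at least half this norm. Expanding in Legendre polynomials on $I^D$ gives $\{\mathrm E\Phi(\xi)^2\}^{1/2}\ge C^{-d}|\Phi|_1$.

Theorem 8 of Carbery and Wright (2001) states that, for a real polynomial $\Phi\neq0$ of degree at most $d$ and an absolute constant $C$,
$$\Pr\big[|\Phi(\xi)|\le x^d\{\mathrm E\Phi(\xi)^2\}^{1/2}\big]\le Cdx .$$
Take $\delta=c/K$ so small that discs of radius $4\delta$ centered on the ellipse $|z|_*=R(1-1/K)$ lie in $\Omega$. Apply the inequality with $x=d^{-5}$ at the $O(K)$ points of a $\delta/2$-net of this ellipse. The total failure probability is $O(d^{-2})$, which is summable. Hence, almost surely, $|h|\ge d^{-Cd}$ at all net points for all large $d$. The rest of the proof is deterministic.

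Apply Lemma S.1 at each net point with $A=Cd\log d$. The discs of radius $2\delta$ contain at most $d^4$ zeros in total. The discs of radius $\delta$ cover every ellipse $\partial\Omega_r$ with $|r-R(1-1/K)|\le c'/K$. One of these ellipses stays at distance $c\delta d^{-4}$ from all those zeros. Fix it. By Lemma S.1,
$$|h|>\lambda:=\exp(-d\log^3d)\qquad\text{on }\partial\Omega_r.\tag{S.6}$$

Let $\nu$ be the number of zeros of $h$ in $\Omega_r$. By (S.5) and (S.6), $\nu\ge1$. The Green function of $\Omega$ is at least $cK^{-2}$ between points at distance at least $c/K$ from the boundary. This is explicit for a disc, and the conformal map to the disc is bi-Lipschitz. Jensen's formula on $\Omega$, centered at a net point, therefore gives $\nu\le CK^2d\log d\le d^6$.

*Step 3: a discriminant.* By Rouché's theorem, for $|\zeta|<\lambda$ the equation $h=\zeta$ has $\nu$ roots $z_1(\zeta),\dots,z_\nu(\zeta)$ in $\Omega_r$. Holomorphic symmetric functions of these roots are holomorphic in $\zeta$. The components of $\{z\in\Omega_r:|h|<\lambda\}$ are simply connected, by the maximum principle. So the Riemann–Hurwitz formula gives fewer than $\nu$ critical values in $|\zeta|<\lambda$.

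By comparing areas, choose $\zeta_1$ with $|\zeta_1|\le\lambda/20$ at distance at least $\lambda d^{-4}$ from these critical values and from $h(Z)$. Over the disc of that radius about $\zeta_1$, the map $h$ is a trivial covering. Since $|h'|\le C^d$, the roots $z_i(\zeta_1)$ are at distance at least $\lambda d^{-4}C^{-d}$ from each other and from $Z$. By (S.4), their images under $g$ are separated by at least $e^{-d^{3/2}}$.

A uniformly random unit linear form $\phi$ on $\mathbb C^D$ satisfies $\Pr(|\phi(w)|\le x|w|)\le Dx^2$ for each $w\ne0$. So some $\phi$ separates these images by at least $e^{-d^2}$. Define
$$x_i(\zeta)=\phi[g\{z_i(\zeta)\}],\qquad\Delta(\zeta)=\prod_{i\ne j}\{x_i(\zeta)-x_j(\zeta)\}.$$
Then $\Delta$ is holomorphic on $|\zeta|<\lambda$, with $|\Delta|\le C^{\nu^2}$ and $|\Delta(\zeta_1)|\ge e^{-d^{14}}$.

Apply Lemma S.1 at $\zeta_1$, with $\lambda/5$ in place of $\delta$ and $A=2d^{14}$. It yields $\lambda'\in[\lambda/20,\lambda/10]$ such that $|\Delta|\ge e^{-d^{15}}$ on $|\zeta|=\lambda'$. Moreover, $\Delta$ has at most $4d^{14}$ zeros inside this circle.

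Let $U=\{z\in\Omega_r:|h(z)|<\lambda'\}$, which contains $I$. The function $\Delta\circ h$ has at most $4\nu d^{14}\le d^{21}$ zeros in $U$, counted with multiplicity. Apply Lemma S.3 at these zeros, taking $F_1=0$ if there are none. Then $\deg F_1\le Dd^{21}$, $|F_1|_1\le e^{d^{22}}$, and
$$v=\frac{u-F_1\circ g}{\Delta\circ h}$$
is holomorphic near $\overline U$. By the maximum principle, $|v|\le e^{2d^{22}}$ on $U$.

*Step 4: expansion in powers of $h$.* For $|\zeta|<\lambda'$, put
$$\Psi(\zeta,x)=\Delta(\zeta)\sum_{i=1}^\nu v\{z_i(\zeta)\}\prod_{j\ne i}\frac{x-x_j(\zeta)}{x_i(\zeta)-x_j(\zeta)} .$$
The denominators cancel against $\Delta$, and the expression is symmetric in the roots. So $\Psi$ is a polynomial in $x$ of degree less than $\nu$, whose coefficients are holomorphic in $\zeta$ and bounded by $e^{3d^{22}}$. By Cauchy's estimates,
$$\Psi(\zeta,x)=\sum_{i\ge0}\sum_{j<\nu}c_{ij}\zeta^ix^j,\qquad|c_{ij}|\le e^{3d^{22}}(\lambda')^{-i}.$$
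Lagrange's interpolation identity gives $u=F_1\circ g+\Psi(h,\phi\circ g)$ on $U$.

Set $M=d^{22}$ and
$$F=F_1+\sum_{i\le M}\sum_{j<\nu}c_{ij}F_0^i\phi^j .$$
The bounds on $\deg F$ and $|F|_1$ follow from $\deg F_0\le d$, $|F_0|_1=1$ and $\lambda'\ge\lambda/20$. By (S.5), the omitted terms on $I$ are at most
$$C^\nu e^{3d^{22}}(e^{-cd^2}/\lambda')^M\le e^{-c'd^{24}}.\qquad∎$$

## S.5. Proof of Theorem 1 in Model (G)

*Part (ii).* The Hermite polynomials $H_\alpha(x)=\mathrm E(x+\mathrm i\varepsilon)^\alpha$ satisfy $TH_\alpha=g^\alpha$ and $\|H_\alpha\|\le(C|\alpha|)^{|\alpha|}$. Given $F=\sum F_\alpha w^\alpha$ from Proposition S.1, take $b=\sum F_\alpha H_\alpha$. Then $Tb=F\circ g$ and $\|b\|\le\exp(3d^{23}\log^3d)$.

Choose the least $d$ with $e^{-cd^{24}}\le\epsilon$. Since $23/24<0.96$, we obtain, for $D\ge2$, small $\epsilon$ and every $u\in\mathcal H_g$,
$$\|u-Tb\|_I\le\epsilon\|u\|_\Omega,\qquad\|b\|\le\exp\{(\log\epsilon^{-1})^{0.96}\}\|u\|_\Omega.\tag{S.7}$$
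When the function to be approximated is real on $I$, we take the real part of $b$. For $D\ge3$ we have $\mathcal H\subset\mathcal H_g$, which proves (ii).

For Remark 1, replace $H_\alpha(x)$ by the $\alpha$th derivative at $w=0$ of $e^{w\cdot x}/\mathrm Ee^{w\cdot\varepsilon}$. Cauchy's estimates give the same bound on the norm.

*Part (iii), $D\ge2$.* Since $\|Tb\|\le\|b\|$, we always have
$$\omega_N(s)\ge N^{-1/2}\|s\|.\tag{S.8}$$
If there are no double pairs, (S.7) with $\epsilon=N^{-1/2}$ gives the matching upper bound. Otherwise $D=2$. List the pairs as $(z_i,z_i')$ with $|z_i|_*\ge|z_i'|_*$. Then $R^{a}=\min_i|z_i|_*$, where $a=a(g)$.

Every $Tb$ takes equal values on the innermost pair. So $|s-Tb|\ge c$ at one of its two points. The three circles theorem and (S.2) give
$$c\le\|s-Tb\|_I^{1-a}(1+\|b\|)^a .$$
If $\|s-Tb\|_I\le\|s\|/2$, then $\|b\|\ge\|s\|/2$. The weighted arithmetic–geometric mean inequality now yields $\omega_N(s)\ge cN^{-a/2}$.

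For the upper bound we may assume $a>0$. Let $l_i$ be a fixed polynomial equal to one at $z_i$ and zero on the rest of $Z$. Choose $J$ with $R^J\asymp N^{1/2}$, and put
$$u_0(z)=\sum_i(z_i-z_i')\,l_i(z)\,\tau_J(z)/\tau_J(z_i).$$
Then $s-u_0\in\mathcal H_g$. Since $|\tau_J(z_i)|\ge R^{aJ}/4$ for large $J$, we have $\|u_0\|_I\le CN^{-a/2}$ and $\|u_0\|_\Omega\le CN^{(1-a)/2}$. Applying (S.7) to $s-u_0$ with $\epsilon=N^{-1/2}$ gives $\omega_N(s)\le N^{-a/2+o(1)}$.

*A small-ball bound.* The two remaining claims share one argument. By a countable union, we may restrict to the event that $|g|,|g'|\le A$ on $\overline\Omega$. The constants in (S.2) are then deterministic.

Let $M\ge1$, let $\epsilon$ be small, and put $L=\log(M/\epsilon)$. If $\|b\|\le M$, then by (S.2) the Taylor coefficients of $F_b$ of degree $j$ are at most $CM(C/j)^{j/2}$. Truncate and round them. This shows that $F_b$ is within $\epsilon$, in the $C^1$ norm on $\{|w|\le A\}$, of one of $\exp(Ck^DL)$ fixed real polynomials of degree at most $k=O(L/\log L)$.

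For such a polynomial $F$ and any $z$, the set
$$\{w:|w|\le A,\ |F(w)-z|\le2\epsilon,\ |\nabla F(w)|\ge1/(4A)\}$$
has Lebesgue measure at most $Ck\epsilon$, both in $\mathbb R^D$ and in $\mathbb C^D$. To see this, split the set according to the largest partial derivative. Then change variables along that coordinate, where $F$ takes each value at most $k$ times.

Suppose that $g(z_1),\dots,g(z_p)$ have a joint density bounded by $\Theta$. Consider the event that some $b$ with $\|b\|\le M$ satisfies $|Tb(z_i)-z_i|\le\epsilon$ and $|(Tb)'(z_i)|\ge1/2$ for all $i$. Its probability is at most
$$\exp(Ck^DL)\,\Theta\,(Ck\epsilon)^p.\tag{S.9}$$

*Part (i).* Let $\upsilon_1,\dots,\upsilon_p$ be the roots of $\upsilon^{2p}=-1$ in the upper half-plane, and take $z_i=\{R\upsilon_i+(R\upsilon_i)^{-1}\}/2$. Then $R^{-j}\tau_j(z_i)=\upsilon_i^j/2+O(R^{-2j})$. For real numbers $x_j$,
$$\sum_{i\le p}\Big|\sum_{2p\le j<4p}x_j\upsilon_i^j\Big|^2=p\sum_jx_j^2 .$$
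Conditioning on the coefficients outside $[2p,4p)$ therefore gives $\Theta\le p^{C_1p}$ on $\mathbb C^{Dp}$.

An exact solution satisfies $Tb(z)=z$ on all of $\overline\Omega$. For fixed $M$ and $\epsilon=p^{-C_1-2}$, the bound (S.9) tends to zero as $p\to\infty$. A union over integers $M$ proves (i).

*Part (iii), $D=1$.* Fix $\gamma\in(0,1)$. For an integer $j$, take $M=e^j$ and $\epsilon=e^{-\gamma j}$. If $\|b\|\le M$ and $\|s-Tb\|_I\le\epsilon$, then (S.1) gives $|(Tb)'|\ge1/2$ on $I$ for large $j$.

Let $z_1,\dots,z_p$ be the zeros of $\tau_p$. Discrete orthogonality of $\tau_0,\dots,\tau_{p-1}$ gives $\Theta\le e^{Cp^2}$ on $\mathbb R^p$. Take $p=\lfloor\gamma'j\rfloor$ with $\gamma'$ sufficiently small relative to $\gamma$. Since $kL=o(j^2)$, the bound (S.9) is at most $e^{-cj^2}$.

By the Borel–Cantelli lemma, almost surely no such $b$ exists for large $j$. Taking $j=\lceil\ell\rceil$ gives $\omega_N(s)\ge cN^{-\gamma}$. Since $\gamma$ is arbitrary and $\omega_N(s)\le1$, the claim follows. ∎

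## S.6. Two Lemmas on the Sieve

For a weight $\mu(y)$ bounded above and away from zero, put $v(x)=\int f(x\mid y)\mu(y)p_Y(y)\,dy$ and $\|b\|_v^2=\int b^2v$. This norm is equivalent to $\|b\|$.

**Lemma S.4.** *Consider any channel in model (U), or almost every channel in model (G) with $D\ge2$. For large $N$ and every square integrable $b$, there is $b'\in\mathcal B$ with*
$$\|b'\|_v\le\{1+o(1)\}\|b\|_v,\qquad\|Tb'-Tb\|_I\le N^{-1}\|b\|,$$
*where the $o(1)$ is uniform in $b$.*

*Proof.* Let $\Pi_v$ be the projection onto $\mathcal B$ in $L^2(v)$. Then $|T(b-\Pi_vb)(z)|$ is at most $\|b\|_v$ times the $L^2(v)$ distance from $f(\cdot\mid z)/v$ to the complex span of $\mathcal B$.

In model (U), $f(\cdot\mid y)/v$ is holomorphic and bounded on a fixed neighborhood of $I^D$, uniformly in $y\in I$. The distance is therefore $O(e^{-c\ell^2})$, and $b'=\Pi_vb$ suffices.

In model (G), for $z\in\Omega$,
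$$\frac{f(x\mid z)}{v(x)}=\frac{\exp\{x\cdot g(z)-g(z)\cdot g(z)/2\}}{\int\exp\{x\cdot g(y)-|g(y)|^2/2\}\mu(y)p_Y(y)\,dy}.$$
On a fixed strip $|\operatorname{Im}x|\le c$, the integrand in the denominator has argument at most one in modulus. The ratio is thus holomorphic on the strip and bounded by $Ce^{C|x|}$. Chebyshev approximation on $\mathcal C$ has error at most $\exp(CB-c\ell^2/B)$. The $L^2(v)$ norm of the ratio outside $\mathcal C$ is at most $e^{-cB^2}$. Hence
$$\|T(b-\Pi_vb)\|_\Omega\le e^{-cB^2}\|b\|_v .$$

We remove this error by iteration. Put $b_0=b$. Given $b_i$, let $u_i=T(b_i-\Pi_vb_i)$, which lies in $\mathcal H_g$. Let $b_{i+1}$ be given by (S.7) for $u_i$, with $\epsilon=N^{-2}$. Then
$$\|b_{i+1}\|_v\le C\exp\{(2\ell)^{0.96}-cB^2\}\|b_i\|_v=o(1)\|b_i\|_v .$$
Take $b'=\sum_i\Pi_vb_i$. Both claims follow, because $Tb-Tb'=\sum_i(u_i-Tb_{i+1})$. ∎

Next, the polynomial bounds of Section S.1, applied in each coordinate, give
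$$\sup|b|\le N^{o(1)}\|b\|,\qquad b\in\mathcal B.\tag{S.10}$$
In model (G) this uses $p_X\ge e^{-CB^2}$ on $\mathcal C$, together with $P(X\notin\mathcal C)\ge e^{-CB^2}$.

Put $\kappa=\ell^{D+3}$, so that $(t_N/N)^{1/2}=\kappa^{-3}\ell^{-1}$. With probability tending to one, the following bounds hold for all $u\in\mathcal S$, $b\in\mathcal B$ and $v_1,v_2\in\mathcal S\cup\mathcal B$ of norm one:
$$|(P_n-P)(uv_1)|+|(Q_m-Q)b|\le\kappa N^{-1/2},\tag{S.11}$$
$$|(P_n-P)(v_1v_2)|+|(P_n-P)(\rho^2v_1v_2)|+|(Q_m-Q)b^2|\le N^{-1/3}.\tag{S.12}$$
Indeed, for orthonormal bases $(u_j)$ and $(v_k)$ of two spaces, the expected squared supremum of the centered bilinear form is at most $n^{-1}\sum_{j,k}P(u_j^2v_k^2)$. For (S.11), use $\sum_ju_j^2\le C\ell^4$ and $\dim\mathcal B\le C\ell^{2D}$. For (S.12), use (S.10). Markov's inequality finishes the argument, uniformly over bounded $\rho$. We work on this event below.

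**Lemma S.5.** *Let $\rho^\circ=1$, or let $\rho^\circ=\rho$ under (A4). Define*
$$\mathcal L(b)=\pi^{-1}P\{\rho^{\circ2}(s-b)^2\}+(1-\pi)^{-1}\mathrm{var}_q(b)+t_N\|s-Tb\|^2 .$$
*If $\|\rho^*-\rho^\circ\|_I\le1$, then for all $s\in\mathcal S$ and $b\in\mathcal B$,*
$$|\widehat{\mathcal L}(b)-\mathcal L(b)|\le\gamma_N\{\mathcal L(b)+\|s\|^2\},\qquad\gamma_N=C(\kappa^{-2}\ell^{-1}+\|\rho^*-\rho^\circ\|_I).$$

*Proof.* We have $\|b\|^2\le C\{\mathcal L(b)+\|s\|^2\}$. So (S.11) and (S.12) control the first two terms of the criterion. For the third term, write
$$[P_n\{\widehat\Pi(s-b)\}^2]^{1/2}=\sup_{u\in\mathcal S}\frac{P_n\{u(s-b)\}}{(P_nu^2)^{1/2}} .$$
By (S.2), $Tb$ is within $CR^{-\ell^2}\|b\|$ of $\mathcal S$. The supremum therefore equals
$$\{1+O(N^{-1/3})\}\|s-Tb\|+O(\kappa N^{-1/2})(\|s\|+\|b\|).$$
Multiply by $t_N^{1/2}$ and square. ∎

## S.7. Proof of Theorem 2

*Parts (i) and (ii).* The error of Algorithm $[s,\rho^*]$ is exactly
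$$(Q_m-Q)\widehat b+(P_n-P)\{\rho^*(s-\widehat b)\}+P\{(\rho^*-\rho)(s-T\widehat b)\}.\tag{S.13}$$
Take $\rho^*=\rho^\circ=1$. By (S.11) and Lemma S.5, simultaneously for all $s\in\mathcal S$,
$$|\widetilde\theta(s)-Qs|\le Ct_N^{-1/2}\{\mathcal L(\widehat b)+\|s\|^2\}^{1/2}\le Ct_N^{-1/2}\{\widetilde W(s)+\|s\|^2\}^{1/2}.$$
This proves (i).

Apply Lemma S.4 to a near minimizer in the definition of $\omega_N(s)$. With (S.8), this gives $b'\in\mathcal B$ such that $\mathcal L(b')+\|s\|^2\le CN\omega_N(s)^2$. Lemma S.5 then gives $\widetilde W(s)+\|s\|^2\le CN\omega_N(s)^2$. This proves (ii), and also
$$|\widetilde\theta(s)-Qs|\le C\ell^{3D+10}\omega_N(s)\qquad\text{for all }s\in\mathcal S.\tag{S.14}$$

*Part (iii).* Put $t=N\ell^{-4\beta-2}$ and $\bar s=s-Ps$. Let $b$ minimize $\|b\|^2+t\|\bar s-Tb\|^2$, with minimum $W_1\ge c$. Let $\delta=\bar s-Tb$.

The first-order condition is $b=t\,\mathrm E_p(\delta\mid X)$. Together with $P\delta=-Pb$, it gives $P\delta=0$ and $tP(\delta s)=W_1$. By (S.1) and (S.2),
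$$\|\delta\|_I\le C\ell(W_1/t)^{1/2},\qquad\|\delta\|_{C^\beta}\le C\ell^{2\beta+1}(W_1/t)^{1/2}.$$

For small $c$, the ratio $\rho=1+ct\delta/(NW_1)^{1/2}$ therefore satisfies $\|\rho-1\|_{C^\beta}\le1/2$. It has $dQ_X/dP_X=1+cb/(NW_1)^{1/2}$, so $\chi^2(Q_X,P_X)\le c^2/N$. Its parameter differs from that under $\rho=1$ by $c(W_1/N)^{1/2}$. Le Cam's two-point argument gives $\mathcal R_N\ge c(W_1/N)^{1/2}$.

Using $b+Ps$ in the definition of $\omega_N$ gives $\omega_N(s)\le C\ell(W_1/t)^{1/2}$. This proves the first claim. If $W_1$ stayed bounded along a subsequence, a weak limit of $b+Ps$ would solve (1). This proves the second. ∎

## S.8. Proof of Theorem 3

*Step 1: the density ratio.* For $u\in\mathcal S_1$ we have $\|u\|_\Omega\le N^{o(1)}\|u\|$. Theorem 1(ii) then gives
$$\omega_N(u)\le N^{-1/2+o(1)}\|u\|,\qquad u\in\mathcal S_1.\tag{S.15}$$
Let $\rho_1$ be the $L^2(P)$ projection of $\rho$ onto $\mathcal S_1$. For $u\in\mathcal S_1$,
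$$P_n\{(\widetilde\rho-\rho_1)u\}=\widetilde\theta(u)-Qu-(P_n-P)(\rho_1u).$$
Take $u=\widetilde\rho-\rho_1$. Then (S.11), (S.14) and (S.15) give $\|\widetilde\rho-\rho_1\|_I\le N^{-1/2+o(1)}$.

By Jackson's theorem, a $C^\beta$ function is within $C\ell^{-\beta/2}$ of $\mathcal S_1$ in the supremum norm. In that norm, the projection has operator norm at most $C\sqrt\ell$. Hence
$$\|\widetilde\rho-\rho\|_I\le C\ell^{(1-\beta)/2}=o\{(t_N/N)^{1/2}\}.\tag{S.16}$$

*Step 2: linearization.* Take $\rho^*=\widetilde\rho$ and $\rho^\circ=\rho$ in Lemma S.5. Then $\gamma_N\le C\kappa^{-2}\ell^{-1}$. Let $b_N$ minimize $\mathcal L$ over $\mathcal B$, with minimum $W_N$.

Since $\mathrm{var}_q(Tb)\le\mathrm{var}_q(b)$ and $s$ is nonconstant, $W(t)\ge c$ for $t\ge1$. With $\mu=\rho^2/\pi+\rho/(1-\pi)$, we have
$$V(b)=\|b\|_v^2+\pi^{-1}P\{\rho^2s(s-2Tb)\}-(1-\pi)^{-1}\{P(\rho\,Tb)\}^2 .$$
Lemma S.4 therefore gives $W_N\sim W(t_N)$. Theorem 1(ii) gives
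$$\log W(t)\le C(\log t)^{0.96}\qquad\text{for large }t.\tag{S.17}$$

By Lemma S.5, $\widehat W/W_N\to1$ and $\mathcal L(\widehat b)-W_N\le C\gamma_NW_N$. Since $\mathcal L$ is strongly convex,
$$\|\widehat b-b_N\|^2\le C\gamma_NW_N=o(\kappa^{-2}W_N).$$

Put $\sigma_N=(W_N/N)^{1/2}$. By (S.16), the last term of (S.13) is $o(\sigma_N)$. By (S.11), replacing $(\widehat b,\widetilde\rho)$ by $(b_N,\rho_1)$ in the first two terms costs $o(\sigma_N)$. By Chebyshev's inequality, then replacing $\rho_1$ by $\rho$ costs $o_p(\sigma_N)$. Thus
$$\widehat\theta=Q_mb_N+P_n\{\rho(s-b_N)\}+o_p(\sigma_N).\tag{S.18}$$

*Step 3: local uniformity.* Take any sequence $(P',Q')\in\mathcal M_N(A)$. The likelihood ratio of the full sample has second moment at most $e^A$. So (S.18) and $\widehat W/W_N\to1$ continue to hold. Also, $|(P'-P)u|\le CN^{-1/2}\|u\|$ for every $u$, and likewise for $Q'-Q$ on functions of $X$.

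For $u\in\mathcal S_1$ and any $b$,
$$P\{(\rho'-\rho)u\}=P\{(\rho'-\rho)(u-Tb)\}+(P-P')(\rho'b)+(Q'-Q)b .$$
By (S.15), the left side is at most $N^{-1/2+o(1)}\|u\|$ in modulus. The projection argument of Step 1 now gives $\|\rho'-\rho\|_I=o\{(t_N/N)^{1/2}\}$. It follows that $P'\{(\rho'-\rho)(s-b_N)\}=o(\sigma_N)$.

Since $\theta'=Q'b_N+P'\{\rho'(s-b_N)\}$, we obtain
$$\widehat\theta-\theta'=(Q_m-Q')b_N+(P_n-P')\{\rho(s-b_N)\}+o_p(\sigma_N).$$
By (S.10), the summands are bounded by $N^{o(1)}W_N^{1/2}$. Hence their variances under $(P',Q')$ and $(P,Q)$ differ by $o(W_N)$, and Lindeberg's condition holds. Moreover, $[P\{\rho(s-b_N)\}]^2\le CW_N/t_N$.

Along any subsequence on which $V(b_N)/W_N\to v_*$, we conclude that $(\widehat\theta-\theta')/\sigma_N\to\mathcal N(0,v_*)$. Since $v_*\le1$, this and (S.16)–(S.17) prove (i).

*Step 4: the set $\mathbb N_*$.* The function $\Phi(x)=\log W(e^x)$ is nondecreasing. Put
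$$\Delta_N=\Phi(\ell)-\Phi(\ell-2\log^2\ell),\qquad\mathbb N_*=\{N:\Delta_N\le1/\log\ell\}.$$
Group the large integers $N\le x$ by the integer part of $\log N$. Each group has a bounded harmonic sum. Each unit increment of $\Phi$ contributes to $O\{(\log\log x)^2\}$ groups. By (S.17),
$$\sum_{N\le x}\Delta_N/N\le C(\log x)^{0.96}(\log\log x)^2 .$$
The complement of $\mathbb N_*$ therefore has harmonic sum $o(\log x)$.

Put $t_-=N\exp(-\log^2\ell)$. Along $\mathbb N_*$ we have $W(t_-/2)\sim W(N)$, and so $W_N\sim W(N)$. Also,
$$(t_N-t_-)\|s-Tb_N\|^2\le W_N-W(t_-)=o(W_N).$$
Thus $V(b_N)\sim W_N$, and Step 3 proves (ii).

*Step 5: a least favorable family.* Let $N\in\mathbb N_*$. Let $b$ attain $W_-=W(t_-)$ in (3), and put $\delta=s-Tb$. Comparison with $W(t_-/2)$ gives $t_-\|\delta\|^2=o(W_-)$. Define
$$\psi_p=\frac{\rho(Tb-b)}{\pi},\qquad\psi_q=\frac{b-Qb}{1-\pi},\qquad\dot\rho=\Big(t_-+\frac{\rho^2}{\pi}\Big)\delta .$$
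The first-order condition for $b$ is
$$\mathrm E_p(\rho\psi_p+\dot\rho\mid X)=\mathrm E_p(\rho\mid X)\,\psi_q.\tag{S.19}$$
Note that $\mathrm E_p(\psi_p\mid Y)=0$. Integrating (S.19) against $1$ gives $P\dot\rho=0$. Integrating it against $b$ gives
$$P(\dot\rho s)=P(\dot\rho\delta)+Q(\psi_qb)-P(\rho\psi_pb)=W_- .$$
Furthermore,
$$\pi P\psi_p^2+(1-\pi)Q\psi_q^2=V(b)-\pi^{-1}P(\rho^2\delta^2)\sim W_-.\tag{S.20}$$

For fixed $\vartheta\in\mathbb R$, put $\epsilon=\vartheta/(NW_-)^{1/2}$ and
$$f_\vartheta=f\,(1+\epsilon\psi_p),\qquad\rho_\vartheta=\rho+\epsilon\dot\rho .$$
By (S.1), $\|\delta\|_{C^\beta}\le C\ell^{2\beta+1}(W_-/t_-)^{1/2}$. Solving (S.19) for $b$ gives $\sup|b|\le C(t_-\|\delta\|_I+W_-^{1/2})$. Therefore
$$|\epsilon|\big(\sup|\psi_p|+\sup|\psi_q|+\|\dot\rho\|_{C^\beta}\big)\le C|\vartheta|\,\ell^{2\beta+1}(t_-/N)^{1/2}\to0 .$$
For large $N$, this defines a label shift pair with parameter $\theta+\vartheta(W_-/N)^{1/2}$.

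The likelihood ratio of a labeled observation is $1+\epsilon\psi_p$. By (S.19), that of an unlabeled observation is
$$1+\epsilon\psi_q+\epsilon^2\,\mathrm E_p(\dot\rho\psi_p\mid X)/\mathrm E_p(\rho\mid X).$$
The last term has mean zero under $Q$, supremum norm $o(1)$ and $L^2$ norm $o(N^{-1/2})$. So the pair belongs to $\mathcal M_N(C\vartheta^2)$. By (S.20), the log likelihood ratio of the full sample is
$$\vartheta Z_N-\vartheta^2/2+o_p(1),\qquad Z_N\to\mathcal N(0,1).$$

Under this expansion, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every estimator $\check\vartheta$ satisfies
$$\sup_{H\subset\mathbb R\text{ finite}}\ \liminf_{N}\ \max_{\vartheta\in H}\ {\Pr}_\vartheta(|\check\vartheta-\vartheta|>x)\ge\Pr\{|\mathcal N(0,1)|>x\}.$$
Apply it to $\check\vartheta=(N/W_-)^{1/2}(\check\theta-\theta)$. Since $W_-\sim W(N)$ and the right side is continuous in $x$, this proves (iii). ∎
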